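# Minimax Gradient Estimation for Non-linear Beta Process Factor Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A variational sparse auto-encoder feeds its decoder the product of a Gaussian slab and a Bernoulli gate. We determine how accurately the gradient with respect to the gates can be estimated from $m$ forward-backward passes through a Lipschitz loss, over all randomized adaptive algorithms. Take $K$ identically distributed factors, with $\lambda$ active on average, and $m\le K/4$. The minimax variance of an unbiased estimator has order $\lambda^{4/3}\ell^2/m$, where $[-\ell,\ell]$ carries slab mass $\lambda^{-2/3}/2$. This is dimension-free for a centered slab, and of order $\lambda^{4/3}/m$ for binary units. The growth exponent saturates when the slab lies $\sqrt{(4/3)\log\lambda}$ standard deviations from zero. We also find the minimax error when bias is allowed. Both rates are sharp up to universal constants.

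## 1. Introduction

Beta process factor analysis represents an observation by a sparse code $\mathbf z\odot\mathbf v$, where $\mathbf z$ is Gaussian and $\mathbf v$ is binary (Paisley & Carin, 2009). Its non-linear version is trained as a Variational Sparse Auto-Encoder (VSAE) (Anonymous, n.d.). That work argues that one Monte Carlo draw suffices for a Gaussian vector (Kingma & Welling, 2014; Fan et al., 2015) but not for a Bernoulli vector, and therefore replaces $\mathbf v$ by its mean. The decoder, however, sees only the product. We ask whether the product behaves like its Gaussian or its Bernoulli factor, and how many decoder passes its gradient requires.

Many estimators for binary units are now available. Score function methods use values of the loss (Mnih & Gregor, 2014; Yin & Zhou, 2019). Continuous relaxations use its derivatives and incur a bias (Jang et al., 2017; Maddison et al., 2017), which REBAR removes with a score function term (Tucker et al., 2017). Rolfe (2017) observed that a spike joined to a continuous slab can be reparameterized exactly. Existing theory mainly treats one unit at a time (Andriyash et al., 2018; Shekhovtsov, 2021), or compares estimators within a prescribed family (Tokui & Sato, 2017; Kunes et al., 2022; He & Wu, 2026). We know of no published result that gives the optimal dependence on the number of units for Lipschitz losses, or on the position of the slab.

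We make four contributions: (*i*) we find the minimax variance of unbiased estimators for every Gaussian slab; (*ii*) we find the minimax error of arbitrary estimators; (*iii*) we prove that back-propagation gives a polynomial advantage over all unbiased methods that use only loss values; (*iv*) we show that the exponent $4/3$ persists for binary units even when the curvature of the loss tends to zero.

## 2. Background

For a fixed observation $\mathbf x$, the recognition model specifies independent variables
$$z_k\sim\mathcal N(\mu_k,\sigma_k^2),\qquad v_k\sim\mathrm{Ber}(\pi_k),\qquad \pi_k=\mathrm{sigmoid}(\eta_k),\qquad k=1,\dots,K.$$
Write $\mathbf u=\mathbf z\odot\mathbf v$, $F(\mathbf u)=\log p(\mathbf x|\mathbf u)$ and $s_k=\pi_k(1-\pi_k)$. The KL terms of the variational bound are explicit, and the Gaussian parameters can be handled by reparameterization. What remains is $\mathbf G(F)=\nabla_{\boldsymbol\eta}\mathbb EF(\mathbf u)$, with entries
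$$G_k=\mathbb E[F(\mathbf u)(v_k-\pi_k)]=s_k\big(\mathbb E[F\mid v_k=1]-\mathbb E[F\mid v_k=0]\big).\tag{1}$$
After changing signs of coordinates, we assume $\mu_k\ge0$. We allow $\sigma_k=0$ if $\mu_k>0$, so that $(\mu_k,\sigma_k)=(1,0)$ gives a binary unit.

Let $\mathcal F$ be the class of $C^1$ functions on $\mathbb R^K$ with $\|\nabla F\|\le1$ in Euclidean norm. The VSAE loss, with its tanh hidden layer, belongs to $\mathcal F$ after rescaling. A *pass* returns $F$ and $\nabla F$ at any chosen point of $\mathbb R^K$. An *$m$-pass estimator* is a measurable, possibly randomized algorithm that knows the recognition model, makes at most $m$ adaptive passes, and outputs a vector $\hat{\mathbf G}$. Define
$$R_m=\inf_{\hat{\mathbf G}}\ \sup_{F\in\mathcal F}\ \mathbb E\|\hat{\mathbf G}-\mathbf G(F)\|^2.$$
Let $V_m$ be the same infimum over estimators that are unbiased for every $F\in\mathcal F$. The symbols $\lesssim$ and $\asymp$ hide universal constants only.

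## 3. Bridged Gradient Estimation

### 3.1. Bridging the Spike and the Slab

For $\tau\in(0,1]$, define
$$\ell_k(\tau)=\inf\{t:\ \mathbb P(|z_k|\le t)\ge\tau/2\}.$$
This measures the gap between the spike at zero and the slab. We fill the gap with a little mass from the spike. Draw independent $\delta_k\sim\mathrm{Ber}(\pi_k\tau)$ and $t_k\sim\mathrm{Unif}(0,\ell_k)$, and set
$$\tilde u_k=u_k+(1-v_k)\delta_kt_k.$$
The absolutely continuous part of the law of $\tilde u_k$ has density
$$q_k=\pi_k\varphi_k+(s_k\tau/\ell_k)\mathbf 1_{(0,\ell_k)},$$
where $\varphi_k$ is the slab density, taken to be zero if $\sigma_k=0$.

Let $\Phi_k^0$ and $\Phi_k^1$ be the distribution functions of $\tilde u_k$ given $v_k=0$ and $v_k=1$. Put $w_k=s_k(\Phi_k^0-\Phi_k^1)/q_k$, with $w_k=0$ at atoms and wherever $q_k=0$. Define
$$\mathbf g_{\rm path}=\big(w_k(\tilde u_k)\,\partial_kF(\tilde{\mathbf u})\big)_{k\le K},\qquad \mathbf g_{\rm score}=\big(F(\mathbf u)-F(\tilde{\mathbf u})\big)(\mathbf v-\boldsymbol\pi).$$
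The split into these two terms is the idea of REBAR. The uniform bridge adapts the piecewise linear relaxation of Andriyash et al. (2018), and $w_k$ is a transport velocity in the sense of Jankowiak & Obermeyer (2018). Our addition is the choice of the bridge's length and mass.

### 3.2. Bias and Variance

**Proposition 1.** *Let $\lambda\ge\max\{1,\sum_ks_k\}$, $\ell=\max_k\ell_k(\tau)$ and $F\in\mathcal F$.*

*(a) The sum $\mathbf g_{\rm path}+\mathbf g_{\rm score}$ is unbiased, and*
$$\|\mathbf g_{\rm path}\|\le4\ell/\tau,\qquad \mathbb E\|\mathbf g_{\rm score}\|^2\le\lambda^2\tau\ell^2,\qquad \|\mathbb E\mathbf g_{\rm score}\|^2\le\lambda\tau\ell^2\max_ks_k.$$

*(b) For $\tau=\lambda^{-2/3}$, there is an unbiased one-pass estimator with second moment at most $34\lambda^{4/3}\ell^2$.*

*(c) If all $\sigma_k>0$ and no bridge is added, then $\mathbf g_{\rm path}$ is unbiased and $\|\mathbf g_{\rm path}\|\le3\max_k\sigma_ke^{\mu_k^2/(2\sigma_k^2)}$.*

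A heavier bridge reduces the pathwise term and enlarges the correction. The two balance at $\tau=\lambda^{-2/3}$. The estimator in (c) is the inverse-CDF reparameterization of Rolfe (2017). All proofs are in the supplement.

## 4. Minimax Rates

From now on, all units have the same parameters $(\rho,\mu,\sigma)$ and hence the same function $\ell(\tau)$. We assume
$$\rho\le1/2,\qquad \lambda=\rho K\ge1,\qquad 1\le m\le K/4.$$
Under the truncated beta process prior, $\rho=a/(a+b(K-1))$, so $\lambda\to a/b$ as $K\to\infty$.

### 4.1. Unbiased Estimators

**Theorem 1** (Minimax Variance). *For every slab,*
$$V_m\asymp\frac{\lambda^{4/3}\,\ell(\lambda^{-2/3})^2}{m}.$$

Thus the bridged estimator is optimal. The truncation level matters only through the expected number of active factors, and the slab only through one quantile.

The lower bound uses a loss that vanishes whenever more than about $\lambda^{1/3}$ coordinates lie in the middle of the gap. Across the gap, each coordinate follows a random walk of about $\lambda^{1/3}$ steps, and $G_k$ is essentially a weighted sum of these steps. A pass exposes at most about $\lambda^{1/3}$ steps and one further linear measurement. Hence $K/4$ passes still leave a constant fraction of the gradient undetermined.

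### 4.2. Biased Estimators

**Theorem 2** (Minimax Error). *For every slab, $R_m\asymp\rho\,\Psi_m$, where*
$$\Psi_m=\max_{1/\lambda\le\tau\le1}\ \ell(\tau)^2\min\Big\{\lambda\tau,\ \frac1\tau,\ \frac1{\rho m\tau^2}\Big\}.$$
*The rate is attained either by an average of $m$ copies of $\mathbf g_{\rm path}$, with or without a bridge, or by the zero vector.*

The lower bound covers straight-through and Gumbel-Softmax estimators, as well as any method that fits a surrogate to its earlier passes.

### 4.3. Loss Values and Smoothness

We next ask whether derivatives are needed, and whether bounded curvature removes the difficulty.

**Theorem 3** (Restricted Problems).

*(a) If passes return only the value of $F$, every unbiased $m$-pass estimator has worst-case variance*
$$\gtrsim\frac\lambda m\max_{1/\lambda\le\tau\le1}\ell(\tau)^2\min\{\lambda\tau,1/\tau\}.$$

*(b) Let $\ell=\ell(\lambda^{-2/3})$, and let $\mathcal F_2$ consist of the smooth $F\in\mathcal F$ with $\|\nabla^2F\|_{\rm op}\le\lambda^{-1/6}/\ell$. There is a universal $c>0$ such that, for $m\le c\lambda^{1/3}$, every $m$-pass estimator unbiased on $\mathcal F_2$ has worst-case variance $\gtrsim\lambda^{4/3}\ell^2/m^7$ on $\mathcal F_2$.*

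For a fixed number of passes, (b) matches Theorem 1. We do not claim that its dependence on $m$ is sharp.

## 5. Consequences

### 5.1. From Gaussian to Binary Behavior

Let $\sigma>0$ and $r=\mu/\sigma$. The supplement shows that
$$\frac\sigma5\min\Big\{\tau e^{r^2/2},\frac1{1+r}\Big\}\le\ell(\tau)\le\sigma(1+r).\tag{2}$$
Theorem 1 and Proposition 1(c) then give
$$\sigma^2\min\Big\{e^{r^2},\frac{\lambda^{4/3}}{(1+r)^2}\Big\}\lesssim mV_m\lesssim\sigma^2\min\big\{e^{r^2},(1+r)^2\lambda^{4/3}\big\}.$$
For bounded $r$, one draw has dimension-free variance, as in the Gaussian auto-encoder. For $r=\gamma\sqrt{\log\lambda}$ with $\gamma$ fixed and $\lambda\to\infty$,
$$V_1=\sigma^2\lambda^{\min\{\gamma^2,\,4/3\}+o(1)}.$$

### 5.2. The Two Extremes

*Table 1. Orders of the worst-case squared error.*

| Slab | Unbiased | Bias allowed | Unbiased, values only |
|---|---|---|---|
| Centered, $(\mu,\sigma)=(0,1)$ | $1/m$ | $\min\{\rho,1/m\}$ | $\gtrsim\lambda/m$ |
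| Binary, $(\mu,\sigma)=(1,0)$ | $\lambda^{4/3}/m$ | $\rho\min\{\sqrt\lambda,(\lambda K/m)^{1/3}\}$ | $\gtrsim\lambda^{3/2}/m$ |

For binary units, no estimator with $m\le K/\sqrt\lambda$ improves on the zero vector by more than a constant factor in the worst case. For larger $m$, a biased relaxation is optimal, and unbiasedness costs a factor $(K/m)^{2/3}$. The term $\sqrt\lambda$ reflects the classical failure of dimension-free concentration for non-convex Lipschitz functions on the discrete cube (Ledoux & Talagrand, 1991).

### 5.3. Replacing Gates by Their Means

The VSAE's continuous approximation differentiates $F(\mathbf z\odot\boldsymbol\pi)$. Take a standard normal slab and $F(\mathbf u)=K^{-1/2}\sum_k\log\cosh u_k$. In each coordinate, the ratio of the expected approximate gradient to the true gradient is
$$\frac{\mathbb E[z\tanh(\rho z)]}{\mathbb E\log\cosh z}\lesssim\rho.$$
This vanishes in the beta process limit. At the same cost of one pass, Proposition 1(c) gives an unbiased estimate of norm at most $3$.

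## 6. Conclusion and Future Work

We determined the minimax variance and error of gate gradients for spike and slab codes. The difficulty is set by the slab mass near the spike, and ranges from dimension-free variance to growth of order $\lambda^{4/3}$. Our upper bound allows unequal units, but the matching lower bounds assume identical ones. Exact rates for unequal units and for budgets above $K/4$ remain open. The bounds are worst-case, so an estimator that exploits a particular decoder architecture may do better.

## References

Andriyash, E., Vahdat, A., and Macready, B. Improved gradient-based optimization over discrete distributions. *arXiv:1810.00116*, 2018.

Anonymous. Scalable variational inference for non-linear beta process factor analysis. Manuscript submitted to ICML, n.d.

Fan, K., Wang, Z., Beck, J., Kwok, J., and Heller, K. Fast second-order stochastic backpropagation for variational inference. In *NIPS*, 2015.

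Gill, R. D. and Levit, B. Y. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

He, D. and Wu, L. Extending pathwise gradients to discrete random variables via finite-order relaxation. *arXiv:2610.07786*, 2026.

Jang, E., Gu, S., and Poole, B. Categorical reparameterization with Gumbel-Softmax. In *ICLR*, 2017.

Jankowiak, M. and Obermeyer, F. Pathwise derivatives beyond the reparameterization trick. In *ICML*, 2018.

Kingma, D. P. and Welling, M. Auto-encoding variational Bayes. In *ICLR*, 2014.

Kunes, R. Z., Yin, M., Land, M., Haviv, D., Pe'er, D., and Tavaré, S. Gradient estimation for binary latent variables via gradient variance clipping. *arXiv:2208.06124*, 2022.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Maddison, C. J., Mnih, A., and Teh, Y. W. The Concrete distribution: a continuous relaxation of discrete random variables. In *ICLR*, 2017.

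Mnih, A. and Gregor, K. Neural variational inference and learning in belief networks. In *ICML*, 2014.

Paisley, J. and Carin, L. Nonparametric factor analysis with beta process priors. In *ICML*, 2009.

Rolfe, J. T. Discrete variational autoencoders. In *ICLR*, 2017.

Shekhovtsov, A. Bias-variance tradeoffs in single-sample binary gradient estimators. *arXiv:2110.03549*, 2021.

Tokui, S. and Sato, I. Evaluating the variance of likelihood-ratio gradient estimators. In *ICML*, 2017.

Traub, J. F., Wasilkowski, G. W., and Woźniakowski, H. *Information-Based Complexity*. Academic Press, 1988.

Tucker, G., Mnih, A., Maddison, C. J., Lawson, D., and Sohl-Dickstein, J. REBAR: low-variance, unbiased gradient estimates for discrete latent variable models. In *NIPS*, 2017.

Yin, M. and Zhou, M. ARM: augment-REINFORCE-merge gradient for stochastic binary networks. In *ICLR*, 2019.

# Supplementary Material

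## A. Proof of Proposition 1

**(a)** We drop the index $k$ when treating one coordinate. For a Lipschitz $C^1$ function $f$, integration by parts gives
$$\mathbb E[f(\tilde u)(v-\pi)]=s\int f\,d(\Phi^1-\Phi^0)=s\int f'(\Phi^0-\Phi^1)\,dt=\mathbb E[w(\tilde u)f'(\tilde u)].$$
The last step also holds for $\sigma=0$, since then $\ell=\mu$ and $\Phi^0=\Phi^1$ outside $[0,\ell]$. Conditioning on the other coordinates yields $\mathbb E\mathbf g_{\rm path}=\mathbb E[F(\tilde{\mathbf u})(\mathbf v-\boldsymbol\pi)]$. Unbiasedness follows from (1).

On $(0,\ell)$ we have $|w|\le\ell/\tau$. To bound $w$ elsewhere, we may assume $\sigma>0$. Then $|w|\le|\Phi^0-\Phi^1|/\varphi$, and
$$\tau/2=\mathbb P(|z|\le\ell)\le2\ell\,\varphi(\min\{\ell,\mu\}).$$
For $\ell\le t<\mu$, this gives $|w(t)|\le1/\varphi(\ell)\le4\ell/\tau$. For $t<0$ or $t\ge\max\{\ell,\mu\}$, monotonicity of the Gaussian Mills ratio gives $|w(t)|\le1/(2\varphi(\mu))\le2\ell/\tau$. Hence $\|\mathbf g_{\rm path}\|\le4\ell/\tau$.

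Next,
$$|F(\mathbf u)-F(\tilde{\mathbf u})|^2\le\|\mathbf u-\tilde{\mathbf u}\|^2=\sum_k(1-v_k)\delta_kt_k^2,$$
and the $k$th summand has mean at most $s_k\tau\ell^2/3$. It is independent of $1+\sum_{l\ne k}(v_l-\pi_l)^2$, which bounds $\|\mathbf v-\boldsymbol\pi\|^2$. Therefore
$$\mathbb E\big[\|\mathbf u-\tilde{\mathbf u}\|^2\|\mathbf v-\boldsymbol\pi\|^2\big]\le\lambda(1+\lambda)\tau\ell^2/3\le\lambda^2\tau\ell^2.\tag{3}$$
The bound on $\|\mathbb E\mathbf g_{\rm score}\|^2$ is Bessel's inequality for the orthonormal variables $(v_k-\pi_k)/\sqrt{s_k}$.

**(b)** With probability $1/2$, output $2\mathbf g_{\rm path}$. Otherwise draw $T\sim\mathrm{Unif}(0,1)$ and output
$$2\big\langle\nabla F(\tilde{\mathbf u}+T(\mathbf u-\tilde{\mathbf u})),\ \mathbf u-\tilde{\mathbf u}\big\rangle(\mathbf v-\boldsymbol\pi),$$
whose mean over $T$ is $2\mathbf g_{\rm score}$. By (a) and (3), the second moment is at most $32\ell^2/\tau^2+2\lambda^2\tau\ell^2=34\lambda^{4/3}\ell^2$. Averaging $m$ copies proves the upper bound in Theorem 1.

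**(c)** Here $\tilde{\mathbf u}=\mathbf u$, and the same integration by parts applies. We have $|w|\le1/\varphi(0)$ on $(0,\mu)$ and $|w|\le1/(2\varphi(\mu))$ elsewhere. Finally, $1/\varphi(0)\le3\sigma e^{\mu^2/(2\sigma^2)}$. ∎

## B. Upper Bound in Theorem 2

We first prove (2). The upper bound holds because $\mathbb P(|z|\le\mu+\sigma)>1/2$. If $\ell\le\sigma/(1+r)$, then $\varphi\le e\varphi(0)$ on $[-\ell,\ell]$. Thus $\tau/2\le2e\ell\varphi(0)$, which gives the lower bound.

**Case 1: $\rho m\ge\sqrt\lambda$.** Take $\tau=(\lambda\rho m)^{-1/3}\in[1/\lambda,\lambda^{-1/2}]$. Then $\lambda\tau=1/(\rho m\tau^2)\le1/\tau$. The average of $m$ copies of $\mathbf g_{\rm path}$ has squared error at most
$$\rho\lambda\tau\ell(\tau)^2+\frac{16\ell(\tau)^2}{m\tau^2}\le17\rho\Psi_m.$$

In the remaining cases, $\rho m<\sqrt\lambda$. Put
$$\tau_0=\frac{e^{-r^2/2}}{1+r},\qquad \tau_1=\lambda^{-1/2},\qquad \tau_2=\min\Big\{1,\frac1{\rho m}\Big\},$$
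with $\tau_0=0$ if $\sigma=0$. Then $\tau_1\le\tau_2$, and
$$\Psi_m\ge\ell(\tau)^2/\tau\quad\text{for }\tau\in[\tau_1,\tau_2].\tag{4}$$

**Case 2: $\tau_2<\tau_0$.** Here $\tau_2=1/(\rho m)$. By (2) and (4), $\rho\Psi_m\gtrsim\sigma^2e^{r^2}/m$. Averaging the estimator of Proposition 1(c) attains this order.

**Case 3: $\tau_2\ge\tau_0$.** Output zero. To bound $\|\mathbf G\|$, use the bridge with $\tau=\tau_1$ and $\ell=\ell(\tau_1)$. Cauchy–Schwarz in each coordinate gives $\|\mathbb E\mathbf g_{\rm path}\|^2\le\mathbb Ew(\tilde u)^2$. Since $\lambda\tau_1=1/\tau_1$,
$$\|\mathbf G\|^2\le2\rho\ell^2/\tau_1+2\int_{q>0} s^2(\Phi^0-\Phi^1)^2/q\,dt.$$
The integral over $(0,\ell)$ is at most $\rho\ell^2/\tau_1$. By (4), this finishes the case $\sigma=0$.

For $\sigma>0$, put $y=(\mu-\ell)_+/\sigma$ and $E(y)=e^{y^2/2}/(1+y)$. The rest of the integral is at most
$$\rho\int_{\mathbb R}\frac{\min\{\Phi^1,1-\Phi^1\}^2}{\varphi}\,dt+\rho\int_{\mu-\sigma y}^{\mu}\frac{dt}\varphi\ \lesssim\ \rho\sigma^2E(y).$$
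It remains to show that $\sigma^2E(y)\lesssim\Psi_m$.

If $\tau_1\le\tau_0$, apply (2) and (4) at $\tau_0$. Since $y\le r$, we get $\Psi_m\gtrsim\sigma^2E(r)\gtrsim\sigma^2E(y)$.

If $\tau_1>\tau_0$, then $\ell\gtrsim\sigma/(1+r)$ by (2). Either $\ell\ge\sigma$ or $r\le y+1$, so $\ell\gtrsim\sigma/(1+y)$. Also $\tau_1\lesssim e^{-y^2/2}/(1+y)$. This is trivial for $y=0$, and otherwise follows from $\tau_1/2\le\mathbb P(z\le\mu-\sigma y)$. Hence $\Psi_m\ge\ell^2/\tau_1\gtrsim\sigma^2E(y)$. ∎

## C. Two Lemmas for the Lower Bounds

### C.1. Adaptive Linear Observations

The first lemma combines the van Trees argument (Gill & Levit, 1995) with the standard treatment of adaptive linear information (Traub et al., 1988).

Let $\boldsymbol\zeta$ have finitely many independent entries with density $p_0(t)\propto(1-t^2)_+^3$. Put
$$H(t)=-(\log p_0)''(t)=\frac{6(1+t^2)}{(1-t^2)^2},\qquad I=\mathbb EH(\zeta_1)=\frac{21}2.$$
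Let $\boldsymbol\theta=\mathbf T\boldsymbol\zeta\in\mathbb R^K$ for a fixed matrix $\mathbf T$. A deterministic procedure adaptively observes a bounded number of linear functionals of $\boldsymbol\zeta$. At most $K/4$ of them are designated *sums*, and the others *increments*.

**Lemma 1.** *Suppose the transcript determines a set $S\subset\{1,\dots,K\}$ with $|S|\ge K/2$, and vectors $\mathbf d^k$ for $k\in S$. Suppose these vectors have disjoint supports, satisfy $\mathbf T\mathbf d^k=\mathbf e_k$, and are annihilated by all observed increments. Then every function $\hat{\boldsymbol\theta}$ of the transcript satisfies*
$$\mathbb E\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2\ge\frac{K^2}{16\,\mathbb EQ},\qquad Q=\sum_{k\in S}\sum_l(d_l^k)^2H(\zeta_l).$$

*Proof.* Given the transcript, $\boldsymbol\zeta$ has density proportional to $W=\prod_lp_0(\zeta_l)$ on the affine space $\mathcal A$ consistent with the answers. This follows by induction and Fubini's theorem, since each functional is fixed given the preceding answers. Write $\mathbb E'$ for this conditional expectation.

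The vectors $\mathbf a\in\mathbb R^S$ for which every observed sum annihilates $\sum_ka_k\mathbf d^k$ form a space of dimension at least $K/4$. Take an orthonormal basis $(\mathbf a^i)$, and set $\mathbf y^i=\sum_ka^i_k\mathbf d^k$ and $Z_i=-\partial_{\mathbf y^i}\log W$.

Each $\mathbf y^i$ is parallel to $\mathcal A$, and $W$ is $C^2$ with compact support. Integration by parts in $\mathcal A$ gives
$$\mathbb E'\big[Z_i\langle\mathbf a^i,\boldsymbol\theta-\hat{\boldsymbol\theta}\rangle\big]=1,\qquad \mathbb E'Z_i^2=\mathbb E'\sum_l(y_l^i)^2H(\zeta_l).$$
The supports are disjoint, $H\ge0$, and $\sum_i(a_k^i)^2\le1$. Hence $\sum_i\mathbb E'Z_i^2\le\mathbb E'Q$. Summing the first identity and applying Cauchy–Schwarz gives
$$K/4\le\big(\mathbb E'\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2\big)^{1/2}(\mathbb E'Q)^{1/2}.$$
Take expectations and apply Cauchy–Schwarz again. ∎

We apply the lemma to randomized estimators by conditioning on their random seed.

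### C.2. A Family of Losses

Fix $\tau\in[1/\lambda,1]$ and a small universal constant $\omega\le1/2$, chosen below. Put
$$\ell=\ell(\tau),\qquad j=\lambda\tau/\omega^2\ge4,\qquad J=[\ell/3,2\ell/3].$$
Since $\mu\ge0$,
$$\mathbb P(0<z<\ell)\le\tau/2,\qquad\mathbb P(z\ge\ell)\ge1/4.\tag{5}$$

Choose a smooth $\beta:\mathbb R\to[0,1]$, supported in $(0,\ell)$ and equal to $1$ on $J$, with $|\beta'|\le4/\ell$ and $|\beta''|\lesssim\ell^{-2}$. Fix a smooth $\kappa:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$, with $|\kappa'|\le3$.

A *profile* is a smooth function that vanishes to the left of $J$ and is constant to its right. Given profiles $\psi_1,\dots,\psi_K$ and $A>0$, define
$$D(\mathbf u)=\sum_k\beta(u_k)^2,\quad \chi=\kappa(D/j),\quad Y(\mathbf u)=\frac\omega{\sqrt\lambda}\sum_k\psi_k(u_k),\quad F=A\chi\sin Y.\tag{6}$$
Where $D\ge j$, the loss and all its derivatives vanish. Where $D<j$, fewer than $j$ coordinates lie in $J$, and $\|\nabla D\|\le8\sqrt j/\ell$. On that set,
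$$\|\nabla\chi\|\le\frac{24}{\ell\sqrt j},\qquad \|\nabla^2\chi\|_{\rm op}\lesssim\frac1{j\ell^2},\qquad \|\nabla Y\|\le\sqrt{\frac j\lambda}\,\max_k\|\psi_k'\|_\infty.\tag{7}$$

**Lemma 2.** *Let the $\psi_k$ be independent random profiles, independent of $\mathbf z$ and $\mathbf v$. Assume $\mathbb E\psi_k(t)=0$ for all $t$, $\mathbb E\psi_k(z)^2\le2$ and $\mathbb E\psi_k(z)^4\le3\lambda$. Put $\alpha=\rho(1-\rho)A\omega/\sqrt\lambda$. Then*
$$\big\|G_k(F)/\alpha-\mathbb E_z\psi_k(z)\big\|_{L^2}\le C_0\omega,$$
*where $C_0$ is universal and does not depend on $\omega$.*

*Proof.* Let $\mathbf u^0$ and $\mathbf u^1$ be $\mathbf u$ with coordinate $k$ replaced by $0$ and by $z_k$. Write $\chi_i=\chi(\mathbf u^i)$, $Y_0=Y(\mathbf u^0)$ and $\Delta=\omega\psi_k(z_k)/\sqrt\lambda$. Then
$$\frac{F(\mathbf u^1)-F(\mathbf u^0)}A-\Delta=\chi_1\big[\sin(Y_0+\Delta)-\sin Y_0-\Delta\big]+(\chi_1-1)\Delta+(\chi_1-\chi_0)\sin Y_0.$$
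We average each term over $(\mathbf z,\mathbf v)$ and bound its $L^2$ norm over the profiles. The variables $Y_0$ and $\Delta$ are independent, with
$$\mathbb EY_0^2\le2\omega^2,\qquad\mathbb E\Delta^2\le2\omega^2/\lambda,\qquad\mathbb E\Delta^4\le3\omega^4/\lambda.$$

The first term is at most $|\Delta|(|Y_0|+|\Delta|)$ in absolute value. It contributes at most $4\omega^2/\sqrt\lambda$.

For the second, $\chi_1\ne1$ implies $D(\mathbf u^0)>j/2-1\ge j/4$. The latter event is independent of $\Delta$. By (5) and Markov's inequality, it has probability at most $2\omega^2$. The contribution is at most $2\omega^2/\sqrt\lambda$.

For the third, $|\chi_1-\chi_0|\le3\beta(z_k)^2/j$, and $z_k$ is independent of $Y_0$. The contribution is at most $\frac{3\tau}{2j}\|Y_0\|_{L^2}\le3\omega^3/\lambda$.

Dividing by $\omega/\sqrt\lambda$ and using (1) proves the lemma. ∎

Our profiles will be built from steps. Divide $J$ into $n$ equal intervals $J_1,\dots,J_n$, ordered from left to right. Let $h_i$ be a smooth nondecreasing function that rises from $0$ to $1$ in the interior of $J_i$, with $|h_i'|\le4n/\ell$ and $|h_i''|\lesssim n^2/\ell^2$. By (5), $p_i:=\mathbb Eh_i(z)\in[1/4,1]$ for $1\le i\le n$.

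## D. Lower Bounds in Theorems 1, 2 and 3(a)

**Theorem 2.** Take $n=\lceil4mj/K\rceil$ and independent $\zeta_{ki}\sim p_0$. In (6), use
$$\psi_k=\frac1{\sqrt n}\sum_{i=1}^n\zeta_{ki}h_i,\qquad A=\frac\ell{28}\min\Big\{\sqrt j,\sqrt{\frac\lambda{jn}}\Big\}.$$
Since $|\psi_k'|\le4\sqrt n/\ell$, (7) shows that $F\in\mathcal F$ for every $\boldsymbol\zeta$ in the support of the prior. The second and fourth moments of $\psi_k(z)$ are at most $1$ and $3$. Thus Lemma 2 applies, with
$$\theta_k:=\mathbb E_z\psi_k(z)=n^{-1/2}\sum_{i=1}^np_i\zeta_{ki}.$$

A pass at a point with $D\ge j$ gives no information. At any other point $\mathbf u$, reveal the sum $Y(\mathbf u)$ and the increments $\zeta_{ki}$ for which $u_k\in J_i$. These determine $F(\mathbf u)$ and $\nabla F(\mathbf u)$.

After $m$ passes, at most $K/4$ sums and $mj\le Kn/4$ increments have been revealed. Hence at least $K/2$ rows $k$ have at least $n/2$ unrevealed entries. For each such row, let $\mathbf d^k$ be constant on its unrevealed entries and zero elsewhere, normalized to change $\theta_k$ by $1$. Its entries are at most $8/\sqrt n$, so $\mathbb EQ\le64IK$.

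Apply Lemma 1 to $\hat{\mathbf G}/\alpha$, and then Lemma 2:
$$\big(\mathbb E\|\hat{\mathbf G}-\mathbf G(F)\|^2\big)^{1/2}\ge\alpha\sqrt K\Big(\frac1{32\sqrt I}-C_0\omega\Big).$$
Fix $\omega$ small enough that the bracket is at least half its first term. Since $n\le1+4mj/K$,
$$R_m\gtrsim\alpha^2K\asymp\rho A^2\gtrsim\rho\,\ell(\tau)^2\min\Big\{\lambda\tau,\frac1\tau,\frac1{\rho m\tau^2}\Big\}.\tag{8}$$
Maximizing over $\tau$ completes the proof. ∎

**Theorem 1.** Average $N=\lfloor K/(4m)\rfloor\ge K/(8m)$ independent runs of an unbiased $m$-pass estimator. This shows that $V_m\ge NR_{Nm}$. At $\tau=\lambda^{-2/3}$, with budget $Nm\le K/4$, the minimum in (8) equals $\lambda^{1/3}$. Therefore
$$V_m\gtrsim\frac Km\,\rho\lambda^{1/3}\ell^2=\frac{\lambda^{4/3}\ell^2}m.\qquad∎$$

**Theorem 3(a).** Use the same construction with $n=1$. A loss value is determined by the sum $Y(\mathbf u)$, so no increments need be revealed. Any procedure using at most $K/4$ values therefore has worst-case squared error $\gtrsim\rho\ell(\tau)^2\min\{\lambda\tau,1/\tau\}$. Averaging $N$ runs as above gives the claim. ∎

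## E. Proof of Theorem 3(b)

We run the estimator on a sequence of smooth losses whose gradients $\mathbf G$ are nearly equal. Set
$$\tau=\lambda^{-2/3},\qquad n=m+1,\qquad B=\sqrt{mj},\qquad N=\lfloor K/(4m)\rfloor.$$
Assume $m\le\omega^2\lambda^{1/3}$. Then $B^2\tau\le1$ and $B\tau\le\sqrt\tau\le\omega^2$.

Draw $\theta_k$ and $\zeta^t_{ki}$ independently from $p_0$, for $k\le K$, $t\le N$ and $i\le m$. Define
$$\xi^t_{k0}=0,\qquad\xi^t_{ki}=B\zeta^t_{ki}\ \ (1\le i\le m),\qquad\xi^t_{kn}=\theta_k,\qquad\psi_k^t=\sum_{i=1}^n(\xi^t_{ki}-\xi^t_{k,i-1})h_i.$$
Let $F^t$ be the loss (6) with these profiles.

*Regularity.* We have $|(\psi_k^t)'|\lesssim Bm/\ell$ and $|(\psi_k^t)''|\lesssim Bm^2/\ell^2$. Also $j\asymp\lambda^{1/3}$, and $\nabla^2Y$ is diagonal. The product rule and (7) give
$$\|\nabla F^t\|\lesssim\frac{Am^{3/2}}{\lambda^{1/6}\ell},\qquad\|\nabla^2F^t\|_{\rm op}\lesssim\frac{Am^3}{\lambda^{1/3}\ell^2}.$$
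Thus $F^t\in\mathcal F_2$ for $A=c_1\ell\lambda^{1/6}/m^3$, with $c_1$ a small universal constant chosen after $\omega$.

*The gradients.* Each profile is bounded by $B$ on $J$ and equals $\theta_k$ to its right. By (5), its second and fourth moments are at most $1+B^2\tau/2\le2$ and $1+B^4\tau/2\le3\lambda$. Moreover, $\psi_k^t-\theta_kh_n$ is supported in $J$ and bounded by $B$, so $|\mathbb E_z\psi_k^t(z)-p_n\theta_k|\le B\tau/2\le\omega$. Lemma 2 yields
$$\big(\mathbb E\|\mathbf G(F^t)/\alpha-p_n\boldsymbol\theta\|^2\big)^{1/2}\le(C_0+1)\omega\sqrt K.\tag{9}$$

*The information.* Run the estimator on each $F^t$ with independent seeds. At a query with $D<j$, reveal the sum $Y(\mathbf u)$ and the increments $\xi^t_{ki}-\xi^t_{k,i-1}$ for which $u_k\in J_i$. Call $(t,k)$ *touched* if one of its increments is revealed. At most $Nmj\le Kj/4$ pairs are touched.

Until $(t,k)$ is touched, no answer depends on $\zeta^t_{k1},\dots,\zeta^t_{km}$. The event that it is touched is therefore independent of these variables.

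Each touched pair has an unrevealed increment, since there are $m+1$ increments and only $m$ passes per run. Let $i(t,k)$ be the first such index. Define $\mathbf d^k$ to add $1$ to $\theta_k$ and, for each touched $(t,k)$, to add $1/B$ to $\zeta^t_{ki}$ for $i(t,k)\le i\le m$. This leaves every revealed increment unchanged. Lemma 1 applies with $S=\{1,\dots,K\}$, and the independence above gives
$$\mathbb EQ\le IK+\frac{mI}{B^2}\cdot\frac{Kj}4=\frac54IK.$$
Hence every estimate of $\boldsymbol\theta$ has root mean squared error at least $\sqrt{K/(20I)}$.

*Conclusion.* Let $V$ be the estimator's worst-case variance on $\mathcal F_2$, and let $\bar{\mathbf G}$ be the average of its $N$ outputs. Given the losses, $\bar{\mathbf G}$ has mean $N^{-1}\sum_t\mathbf G(F^t)$ and variance at most $V/N$. Apply the preceding bound to $\bar{\mathbf G}/(\alpha p_n)$ and use (9):
$$\sqrt{V/N}\ge\alpha\sqrt K\Big(\frac1{4\sqrt{20I}}-(C_0+1)\omega\Big).$$
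For a sufficiently small universal $\omega$, this gives $V\gtrsim N\rho A^2\gtrsim\lambda^{4/3}\ell^2/m^7$. The theorem follows with $c=\omega^2$. ∎
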